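\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Optical MIMO Communication With Two Receivers:\\ Exact Joint Statistics Under Unequal Power Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Jacobi model of a multimode or multicore fiber, the light that one receiver misses leaves through the other output modes. We ask how the mutual information (MI) of that receiver is related to the MI of a second one, such as an eavesdropper, which holds a disjoint set of modes. For an arbitrary transmission covariance matrix, arbitrary mode numbers and arbitrary levels of white noise, we show that the joint moment generating function (MGF) is a Pfaffian of incomplete Beta functions. This gives exact series for the secrecy outage and joint outage probabilities. The same method gives the joint MGF of the three MIs of a two-user multiple access channel with white inputs and at least as many receiving as transmitting channels, under Jacobi fading with equal powers or i.i.d.\ Rayleigh fading with arbitrary user powers. We further prove that the covariance of the MIs of the two receivers, measured in nats, always lies in $(-\ln 2,0]$, and that neither endpoint can be improved. For any number of receivers, and real exponents of one sign above an explicit negative threshold, the joint MGF is at most the product of the individual ones.
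\end{abstract}

\section{Introduction}\label{sec1}

Space division multiplexing raises the throughput of an optical fiber by using several modes or cores at once~\cite{RFN}. These couple during propagation, so that the link is a multiple-input multiple-output (MIMO) system. With strong coupling and negligible loss, its transmission matrix is modeled as a Haar-distributed unitary matrix. A receiver sees a submatrix of it, known as the Jacobi channel~\cite{WF,DFS}.

The mutual information (MI) of a single receiver is well understood. For equal power per excited mode, Dar {\it et al.}\ obtained its mean~\cite{DFS}, Karadimitrakis {\it et al.}\ its outage probability~\cite{KMV}, and Nafkha and Demni further closed forms~\cite{ND}. Laha and Kumar~\cite{LK} allowed an arbitrary transmission covariance matrix ${\bf Q}$. They expressed the moment generating function (MGF) as a determinant by means of the group integral of Gross and Richards~\cite{GR}.

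Since the fiber is lossless, the unobserved output modes carry the rest of the signal. They may belong to another user or to an eavesdropper; see~\cite{GTWS} for secrecy in such fibers. It is therefore natural to ask for the \emph{joint} law of the MIs $I_1,I_2$ of two receivers. For independent Rayleigh links this law is a product, but in a fiber unitarity couples the receivers. If the powers are equal and the two receivers hold all output modes, both MIs are functions of one Jacobi spectrum. With unequal powers this fails, and the integral of~\cite{GR} no longer applies.

We are not aware of an earlier answer. Joint Gaussian limits in large dimension are available from second order freeness~\cite{MSS} and, for wireless wiretap channels, from the work of Zhang and Song~\cite{ZS}. In finite dimension, McKay {\it et al.}\ calculated the covariance of the MIs of two Rayleigh subcarriers~\cite{MSSC}. The exact results for two-user channels in~\cite{CM,PKF} concern one MI at a time. Closest to our question is the formula of Genest {\it et al.}\ for the joint moments of two disjoint principal minors of a Wishart matrix~\cite{GOR1}. Such minors satisfy product inequalities that express \emph{positive} dependence~\cite{GOR1,GOR2,Wang,Zhao}. Our problem concerns the minors of a matrix with a fixed spectrum, and the sign turns out to be the opposite.

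In this work we show that the joint MGF of $(I_1,I_2)$ is a single Pfaffian for every ${\bf Q}$ (Theorem~\ref{th1}). We then prove that $-\ln2<\Cov(I_1,I_2)\le0$, find the best lower bound for given output mode numbers, and determine the covariance within a factor $2\ln 2$ in terms of the correlation of the received signals (Theorem~\ref{th2}). For real exponents above a negative threshold we also obtain two-sided bounds on the joint MGF, and an upper bound for any number of receivers when the exponents have one sign (Theorem~\ref{th3}). The inequalities come from one observation: if a fiber with $l$ modes is used exactly $l$ times with Gaussian inputs, the Gram matrices at different receivers are independent.

Some related ideas should be credited. Akemann and Nagao obtained a Pfaffian from a Gaussian matrix weight with a two-block structure~\cite{AN}, and Okada used Pfaffians to multiply two rectangular Schur functions~\cite{Okada}. The test functions of Section~\ref{sec2.1} are those that appear in ensembles of derivative type~\cite{KR}.

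The paper is arranged as follows. Section~\ref{sec2} derives the joint MGF, and also treats two transmitters. Section~\ref{sec3} proves the inequalities. Section~\ref{sec4} gives outage probabilities, an example and the limits of our results, and Section~\ref{sec5} concludes. An auxiliary Wishart inequality is proved in the Appendix.

\section{Calculation of Joint MGF}\label{sec2}

Let ${\bf U}$ be an $l\times l$ Haar unitary matrix. The transmitter excites the first $m\le l$ modes, with a positive-semidefinite covariance matrix ${\bf Q}$ of eigenvalues $q_1,\dots,q_m$. We put $\widetilde{\bf Q}={\bf Q}\oplus{\bf 0}_{l-m}$ and $q_{m+1}=\dots=q_l=0$. Receivers $\nu=1,\dots,r$ hold disjoint sets of $n_\nu\ge1$ output modes and observe
\begin{equation}
{\bf y}_\nu=\sqrt{\gamma_\nu}\,{\bf H}_\nu{\bf x}+{\bf z}_\nu .
\end{equation}
Here ${\bf H}_\nu$ is the corresponding $n_\nu\times m$ submatrix of ${\bf U}$, the ${\bf z}_\nu$ are independent standard complex Gaussian noise vectors, and $\gamma_\nu>0$ sets the noise level. The MIs are
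\begin{equation}
I_\nu=\ln\det(\one+\gamma_\nu{\bf H}_\nu{\bf Q}{\bf H}_\nu^\dag)=\ln\det(\one+\gamma_\nu{\bf T}_{\nu\nu}),\qquad {\bf T}={\bf U}\widetilde{\bf Q}{\bf U}^\dag ,
\end{equation}
where ${\bf T}_{\mu\nu}$ denotes the blocks of ${\bf T}$. Unless stated otherwise, $r=2$ and the receivers are labeled so that $n_1\ge n_2$. We write
\begin{equation}
d=l-n_1-n_2,\qquad p=l-2n_2,\qquad M(s,t)=\E\big[e^{sI_1+tI_2}\big].
\end{equation}
The MIs are bounded, so $M$ is entire. The function calculated in~\cite{LK} is $M(\imath\kappa,0)$ with $\gamma_1=1$.

We use the Vandermonde determinant $\Delta_n(\{x\})=\prod_{j<k}(x_k-x_j)$, the Barnes function $G(n+1)=\prod_{k=0}^{n-1}k!$, and the Pochhammer symbol $(a)_k=a(a+1)\cdots(a+k-1)$. For an antisymmetric $l\times l$ matrix ${\bf K}$ and an $l\times p$ matrix ${\bf B}$ with columns ${\bf b}_1,\dots,{\bf b}_p$, we set
\begin{equation}
\Pf[{\bf K}|{\bf B}]=(-1)^{p(p-1)/2}\Pf\begin{bmatrix}{\bf K}&{\bf B}\\-{\bf B}^T&{\bf 0}\end{bmatrix}.
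\end{equation}
In terms of the two-form $\omega=\sum_{j<k}K_{jk}\,{\bf e}_j\wedge{\bf e}_k$, this is equivalent to
\begin{equation}\label{wedge}
\frac{\omega^{\wedge n_2}}{n_2!}\wedge{\bf b}_1\wedge\dots\wedge{\bf b}_p=\Pf[{\bf K}|{\bf B}]\;{\bf e}_1\wedge\dots\wedge{\bf e}_l .
\end{equation}

\subsection{A Group Integral for Two Blocks}\label{sec2.1}

For the moment, let the eigenvalues $q_1,\dots,q_l$ of ${\bf T}$ be any distinct points of a compact interval $\mathcal J$. Then the spectra of ${\bf T}_{11}$ and ${\bf T}_{22}$ also lie in $\mathcal J$. For a smooth complex function $g$ on $\mathcal J$ and an $n\times n$ Hermitian matrix ${\bf X}$ with eigenvalues $x_j\in\mathcal J$, define
\begin{equation}
F_g({\bf X})=G(n+1)\,\frac{\det[g^{(d+k-1)}(x_j)]_{j,k=1}^n}{\Delta_n(\{x\})},
\end{equation}
extended by continuity to repeated eigenvalues. We shall evaluate $\E[F_g({\bf T}_{11})F_h({\bf T}_{22})]$.

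Suppose first that $g(y)=\int e^{\xi y}\,d\alpha(\xi)$ and $h(y)=\int e^{\eta y}\,d\beta(\eta)$, where $\alpha$ and $\beta$ are complex measures on finitely many points $\xi>0$ and $\eta<0$. All integrals against them are then finite sums, and $\xi-\eta$ never vanishes. The Harish-Chandra--Itzykson--Zuber formula~\cite{HC,IZ} states that, for an $n\times n$ Haar unitary ${\bf V}$,
\begin{equation}\label{hciz}
\E\big[e^{\tr\diag(\xi){\bf VXV}^\dag}\big]=G(n+1)\frac{\det[e^{x_j\xi_k}]_{j,k=1}^n}{\Delta_n(\{x\})\Delta_n(\{\xi\})}.
\end{equation}
The Cauchy--Binet (Andr\'eief) formula and Eq.~\eqref{hciz} give
\begin{equation}\label{Fg}
F_g({\bf X})=\frac1{n!}\int\Delta_n^2(\{\xi\})\,\E\big[e^{\tr\diag(\xi){\bf VXV}^\dag}\big]\prod_{i=1}^n\xi_i^d\,d\alpha(\xi_i).
\end{equation}

We insert Eq.~\eqref{Fg} for both blocks. The law of ${\bf T}$ is invariant under block-diagonal unitary conjugation, so the two averages over ${\bf V}$ can be dropped. What remains is Eq.~\eqref{hciz} in dimension $l$, with parameters $(0,\dots,0,\{\eta\},\{\xi\})$ of which $d$ vanish. Its limiting value is
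\begin{equation}
\frac{G(l+1)}{G(d+1)}\,\frac{D(\{\eta\},\{\xi\})}{\Delta_l(\{q\})\,\Delta_{n_1}(\{\xi\})\Delta_{n_2}(\{\eta\})\prod_i\xi_i^d\prod_k\eta_k^d\prod_{i,k}(\xi_i-\eta_k)},
\end{equation}
where, with the column vectors ${\bf q}^k=(q_j^k)_{j=1}^l$ and ${\bf v}(\xi)=(e^{q_j\xi})_{j=1}^l$,
\[
D=\det\big[{\bf q}^0,\dots,{\bf q}^{d-1},{\bf v}(\eta_1),\dots,{\bf v}(\eta_{n_2}),{\bf v}(\xi_1),\dots,{\bf v}(\xi_{n_1})\big].
\]
Consequently,
\begin{equation}\label{mid}
\E[F_g({\bf T}_{11})F_h({\bf T}_{22})]=\frac{G(l+1)}{G(d+1)\,n_1!\,n_2!\,\Delta_l(\{q\})}\int\frac{\Delta_{n_1}(\{\xi\})\Delta_{n_2}(\{\eta\})}{\prod_{i,k}(\xi_i-\eta_k)}\,D\prod_i d\alpha(\xi_i)\prod_k d\beta(\eta_k).
\end{equation}
The fraction in the integrand is a Cauchy--Vandermonde determinant~\cite{BF},
\begin{equation}\label{cv}
\frac{\Delta_{n_1}(\{\xi\})\Delta_{n_2}(\{\eta\})}{\prod_{i,k}(\xi_i-\eta_k)}=\det\Big[\frac1{\xi_i-\eta_{n_2}},\dots,\frac1{\xi_i-\eta_1},\,1,\xi_i,\dots,\xi_i^{n_1-n_2-1}\Big]_{i=1}^{n_1}.
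\end{equation}

Since $D$ is antisymmetric in the $\xi_i$, we may replace the determinant~\eqref{cv} under the integral by $n_1!$ times the product of its diagonal entries. This product couples $\xi_i$ with $\eta_{n_2+1-i}$ for $i\le n_2$, and contains the power $\xi_{n_2+k}^{k-1}$ for $k\le n_1-n_2$. Now write $D$ as the exterior product of its columns. The coupled columns form nested pairs, with ${\bf v}(\eta_{n_2})\wedge{\bf v}(\xi_1)$ innermost. Two-forms commute with all forms, so the pairs can be moved to the front, innermost first, without a change of sign.

The integrations now separate. Each pair contributes
\begin{equation}\label{kernel}
\iint\frac{{\bf v}(\eta)\wedge{\bf v}(\xi)}{\xi-\eta}\,d\alpha(\xi)\,d\beta(\eta)=\sum_{j<k}K(q_j,q_k)\,{\bf e}_j\wedge{\bf e}_k,\qquad K(x,y)=\int_x^y g(\lambda)\,h(x+y-\lambda)\,d\lambda,
\end{equation}
because $\int_x^y e^{\xi\lambda+\eta(x+y-\lambda)}d\lambda=(e^{\eta x+\xi y}-e^{\eta y+\xi x})/(\xi-\eta)$. The uncoupled variable $\xi_{n_2+k}$ contributes the column $(g^{(k-1)}(q_j))_j$. Equations~\eqref{wedge} and~\eqref{mid} therefore yield
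\begin{equation}\label{master}
\E[F_g({\bf T}_{11})F_h({\bf T}_{22})]=\frac{G(l+1)}{G(d+1)}\,\frac{\Pf[{\bf K}|{\bf B}]}{\Delta_l(\{q\})},
\end{equation}
where
\begin{equation}\label{KB}
{\bf K}=[K(q_j,q_k)]_{j,k=1}^l,\qquad{\bf B}=\big[1,q_j,\dots,q_j^{d-1},\;g(q_j),g'(q_j),\dots,g^{(n_1-n_2-1)}(q_j)\big]_{j=1}^l .
\end{equation}
The first group of columns of ${\bf B}$ is absent if $d=0$, and the second if $n_1=n_2$.

It remains to remove the two temporary restrictions. Up to a constant, $F_g({\bf X})$ is the determinant of the divided differences $g^{(d+k-1)}[x_1,\dots,x_j]$. Hence both sides of Eq.~\eqref{master} are continuous in $g,h\in C^{2l}(\mathcal J)$. By the Weierstrass theorem in the variable $e^{y}$ or $e^{-y}$, each of our two classes of exponential sums is dense in that space. Thus Eq.~\eqref{master} holds for all smooth $g$ and $h$.

Next, the map from the values of a function at $q_1,\dots,q_l$ to its successive divided differences is triangular, with determinant $1/\Delta_l(\{q\})$. By Eq.~\eqref{wedge},
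\begin{equation}\label{confl}
\Pf[{\bf K}|{\bf B}]/\Delta_l(\{q\})=\Pf[{\bf K}'|{\bf B}'].
\end{equation}
Here $K'_{jk}$ is the divided difference of $K(x,y)$ at $q_1,\dots,q_j$ in $x$ and at $q_1,\dots,q_k$ in $y$. Row $j$ of ${\bf B}'$ consists of the divided differences at $q_1,\dots,q_j$ of the functions listed in ${\bf B}$. The right side is continuous in $\{q\}$, so it also covers repeated eigenvalues, including the zeros of the unexcited modes.

\subsection{Case I: Two Receivers}\label{sec2.2}

For $g(y)=(1+\gamma y)^{s+d+n-1}$ we have
\[
g^{(d+k-1)}(y)=\gamma^{d+k-1}(s+n-k+1)_{d+k-1}(1+\gamma y)^{s+n-k}.
\]
Moreover, $\det[(1+\gamma x_j)^{n-k}]=(-\gamma)^{n(n-1)/2}\Delta_n(\{x\})$. It follows that $F_g({\bf X})=C_n(s,\gamma)\det(\one+\gamma{\bf X})^s$, with
\begin{equation}\label{Cn}
C_n(s,\gamma)=(-1)^{n(n-1)/2}\,\gamma^{n(d+n-1)}\,G(n+1)\prod_{i=1}^n(s+i)_{d+n-i}.
\end{equation}
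Using this for both blocks in Eq.~\eqref{master} proves our first result.

\begin{theorem}\label{th1}
Let $n_1\ge n_2\ge1$ with $n_1+n_2\le l$, let $\gamma_1,\gamma_2>0$, and let ${\bf Q}$ be positive semidefinite. For complex $s$ and $t$,
\begin{equation}\label{main}
M(s,t)=\frac{G(l+1)}{G(d+1)\,C_{n_1}(s,\gamma_1)\,C_{n_2}(t,\gamma_2)}\;\frac{\Pf[{\bf K}|{\bf B}]}{\Delta_l(\{q\})}.
\end{equation}
Here ${\bf K}$ and ${\bf B}$ are given by Eq.~\eqref{KB}, with $g(y)=(1+\gamma_1y)^{s+l-n_2-1}$ and
\begin{equation}\label{beta}
K(x,y)=\int_x^y(1+\gamma_1\lambda)^{s+l-n_2-1}\big(1+\gamma_2(x+y-\lambda)\big)^{t+l-n_1-1}\,d\lambda .
\end{equation}
For repeated $q_j$ the last ratio is read as in Eq.~\eqref{confl}. The singularities at the zeros of $C_{n_1}C_{n_2}$ are removable.
\end{theorem}

The substitution $\lambda+1/\gamma_1=(x+y+1/\gamma_1+1/\gamma_2)\,z$ turns Eq.~\eqref{beta} into an elementary factor times a difference of two incomplete Beta functions.

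\subsection{Case II: Two Transmitters}\label{sec2.3}

Equation~\eqref{master} also applies when two users with white inputs address one receiver. Let them have $m_1\ge m_2$ channels, with $m=m_1+m_2$, and let the receiver have $n\ge m$ channels. We absorb the powers into the $n\times m$ channel matrix ${\bf H}$ and put ${\bf W}={\bf H}^\dag{\bf H}$. The two rates and their sum are limited by
\[
J_1=\ln\det(\one+{\bf W}_{11}),\qquad J_2=\ln\det(\one+{\bf W}_{22}),\qquad J_{12}=\ln\det(\one+{\bf W}).
\]
We consider two models in which ${\bf W}$ has a density proportional to $e^{-c_1\tr{\bf W}_{11}-c_2\tr{\bf W}_{22}}\det w({\bf W})$. The first is the Jacobi channel with $l\ge m+n$ and a common power $q$ per mode, where $c_1=c_2=0$ and $w(x)=x^{n-m}(q-x)^{l-m-n}$ on $(0,q)$. The second is i.i.d.\ Rayleigh fading with powers $1/c_1$ and $1/c_2$ per antenna, where $w(x)=x^{n-m}$ on $(0,\infty)$.

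We use Eq.~\eqref{master} with $(l,n_1,n_2,d)$ replaced by $(m,m_1,m_2,0)$, and with
\[
g(y)=(1+y)^{s+m_1-1}e^{-c_1y},\qquad h(y)=(1+y)^{t+m_2-1}e^{-c_2y}.
\]
The Leibniz rule and column operations give $F_g({\bf X})=C_{m_1}(s,1)\,e^{-c_1\tr{\bf X}}\det(\one+{\bf X})^s$, and similarly for $h$. Thus Eq.~\eqref{master} performs the integral over the eigenvectors of ${\bf W}$ and cancels one factor of the Jacobian $\Delta_m^2(\{\lambda\})$.

The Pfaffian is antisymmetric in the eigenvalues $\lambda_j$, so the other factor may be replaced by $m!\prod_j\lambda_j^{j-1}$. Each $\lambda_j$ occurs in exactly one factor of every term of the Pfaffian. The eigenvalue integrals, which converge absolutely in both models, can therefore be taken inside, as in de Bruijn's formula~\cite{dB}. We obtain
\begin{equation}\label{mac}
\E\big[e^{sJ_1+tJ_2+uJ_{12}}\big]=\frac{Z(s,t,u)}{Z(0,0,0)},\qquad Z(s,t,u)=\frac{\Pf[\widetilde{\bf K}|\widetilde{\bf B}]}{C_{m_1}(s,1)\,C_{m_2}(t,1)}.
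\end{equation}
With $w_u(x)=w(x)(1+x)^u$ and $K$ from Eq.~\eqref{kernel}, the $m\times m$ and $m\times(m_1-m_2)$ matrices here have entries
\[
\widetilde K_{jk}=\iint x^{j-1}y^{k-1}K(x,y)\,w_u(x)w_u(y)\,dx\,dy,\qquad\widetilde B_{jk}=\int x^{j-1}g^{(k-1)}(x)\,w_u(x)\,dx .
\]
Equation~\eqref{mac} determines the law of the whole rate region.

\section{Calculations of Covariance and MGF Bounds}\label{sec3}

The sign of the dependence between $I_1$ and $I_2$ is not visible in the alternating sum~\eqref{main}. We determine it by a separate argument.

\subsection{Independence After $l$ Channel Uses}\label{sec3.1}

Let there be $r\ge2$ receivers, and use one realization of the fiber $l$ times with Gaussian inputs. Receiver $\nu$ records the $n_\nu\times l$ matrix
\[
{\bf Y}_\nu=\sqrt{\gamma_\nu}\,{\bf S}_\nu+{\bf Z}_\nu,\qquad{\bf S}={\bf U}\widetilde{\bf Q}^{1/2}{\bf X}.
\]
The $l\times l$ matrix ${\bf X}$ and the ${\bf Z}_\nu$ have independent standard complex Gaussian entries, and ${\bf S}_\nu$ consists of the rows of ${\bf S}$ held by receiver $\nu$.

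The law of the square matrix ${\bf S}$ is invariant under both left and right unitary multiplication. It is therefore fixed by the law of the singular values, and ${\bf S}$ has the same law as ${\bf S}^\dag={\bf X}^\dag\widetilde{\bf Q}^{1/2}{\bf U}^\dag$. If we replace ${\bf S}$ by ${\bf S}^\dag$, then
\[
{\bf Y}_\nu{\bf U}=\sqrt{\gamma_\nu}\,({\bf X}^\dag)_\nu\widetilde{\bf Q}^{1/2}+{\bf Z}_\nu{\bf U}.
\]
The ${\bf Z}_\nu{\bf U}$ are again standard Gaussian matrices, independent of each other and of ${\bf X}$, and different receivers involve different rows of ${\bf X}^\dag$. Hence \emph{the Gram matrices ${\bf Y}_\nu{\bf Y}_\nu^\dag$, $\nu=1,\dots,r$, are independent.}

We now return to the original ${\bf S}$ and condition on ${\bf U}$. The $l$ stacked output columns are independent centered complex Gaussian vectors, whose positive-definite covariance matrix has blocks
\[
{\bf\Sigma}_{\mu\nu}=\delta_{\mu\nu}\one+\sqrt{\gamma_\mu\gamma_\nu}\,{\bf T}_{\mu\nu}.
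\]
Each ${\bf N}_\nu={\bf\Sigma}_{\nu\nu}^{-1/2}{\bf Y}_\nu$ is a standard Gaussian matrix, and
\[
\ln\det({\bf Y}_\nu{\bf Y}_\nu^\dag)=I_\nu+L_\nu,\qquad L_\nu=\ln\det({\bf N}_\nu{\bf N}_\nu^\dag).
\]
The conditional law of a single $L_\nu$ does not depend on ${\bf U}$. Its MGF is $\Lambda_{n_\nu}$, where~\cite{Goodman}
\begin{equation}
\Lambda_n(s)=\prod_{k=l-n+1}^{l}\frac{\Gamma(k+s)}{\Gamma(k)},\qquad s>n-l-1 .
\end{equation}
The independence of the variables $I_\nu+L_\nu$ thus gives two identities,
\begin{gather}
\Cov(I_1,I_2)=-\E\big[\Cov(L_1,L_2\,|\,{\bf U})\big],\label{idcov}\\
\prod_\nu\E[e^{s_\nu I_\nu}]\,\Lambda_{n_\nu}(s_\nu)=\E\Big[e^{\sum_\nu s_\nu I_\nu}\;\E\big(e^{\sum_\nu s_\nu L_\nu}\,\big|\,{\bf U}\big)\Big],\qquad s_\nu>n_\nu-l-1.\label{idmgf}
\end{gather}

For two receivers we need a normal form, still conditionally on ${\bf U}$. Let $\rho_1,\dots,\rho_{n_2}\in[0,1)$ be the canonical correlations of the received signals, that is, the singular values of ${\bf\Sigma}_{11}^{-1/2}{\bf\Sigma}_{12}{\bf\Sigma}_{22}^{-1/2}$. Multiplying ${\bf N}_1$ and ${\bf N}_2$ on the left by unitary matrices does not change $L_1$ or $L_2$. We may thus assume that corresponding entries of their $i$th rows have correlation $\rho_i$, and that there are no other correlations.

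Split ${\bf N}_1$ into its first $n_2$ rows ${\bf N}'$ and the rest ${\bf N}''$, and let ${\bf\Pi}$ project on the row space of ${\bf N}'$. The Schur complement formula gives
\begin{equation}\label{split}
L_1=L'+L'',\qquad L'=\ln\det({\bf N}'{\bf N}'^\dag),\qquad L''=\ln\det\big({\bf N}''(\one-{\bf\Pi}){\bf N}''^\dag\big).
\end{equation}
The matrix ${\bf N}''$ is independent of $({\bf N}',{\bf N}_2)$, and ${\bf\Pi}$ almost surely has rank $n_2$. By unitary invariance, $L''$ is independent of $(L',L_2)$, and its MGF is $\Lambda_{n_1}/\Lambda_{n_2}$. The variables $L'$ and $L_2$ have the same law, with variance
\begin{equation}\label{sig}
\sigma_*^2=\sum_{k=l-n_2+1}^{l}\psi_1(k),\qquad\psi_1(k)=\sum_{j\ge k}\frac1{j^2}.
\end{equation}
For $k\ge2$ we have $1/k<\psi_1(k)<-\sum_{j\ge k}\ln(1-j^{-2})=\ln\frac k{k-1}$. Since $n_2\le l/2$ and $-\ln(1-x)$ is convex,
\begin{equation}\label{ln2}
\sigma_*^2<\ln\frac l{l-n_2}\le\frac{2n_2}{l}\ln2\le\ln2 .
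\end{equation}
The lower estimate for $\psi_1$ shows that $\sigma_*^2\to\ln2$ when $l=2n_2\to\infty$.

\subsection{An Extremal Power Allocation}\label{sec3.2}

For real $s,t$, define
\begin{equation}
\mathcal R(s,t)=\frac{M(s,t)}{M(s,0)M(0,t)},\qquad\mathcal R_*(s,t)=\frac{\Lambda_{n_2}(s)\Lambda_{n_2}(t)}{\Lambda_{n_2}(s+t)}.
\end{equation}
Suppose that exactly $n_2$ modes carry power $q$ and the others are dark, so that we may take $m=n_2$. As $q\to\infty$, the variable $I_\nu-m\ln(\gamma_\nu q)$ decreases to $I_\nu^\infty=\ln\det({\bf H}_\nu^\dag{\bf H}_\nu)$. It is at most $m\ln2$ once $\gamma_\nu q\ge1$.

We realize the first $m$ columns of ${\bf U}$ as ${\bf A}({\bf A}^\dag{\bf A})^{-1/2}$, with ${\bf A}$ an $l\times m$ standard complex Gaussian matrix. This factor is independent of $L=\ln\det({\bf A}^\dag{\bf A})$, whose MGF is $\Lambda_{n_2}$. The variables $I_\nu^\infty+L=\ln\det({\bf A}_\nu^\dag{\bf A}_\nu)$, $\nu=1,2$, involve disjoint rows of ${\bf A}$. They are independent, and their MGFs are finite on $(-1,\infty)$. Therefore $\Cov(I_1^\infty,I_2^\infty)=-\Var L$, and for $s,t>-1$,
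\[
\E\big[e^{sI_1^\infty+tI_2^\infty}\big]\Lambda_{n_2}(s+t)=\E\big[e^{sI_1^\infty}\big]\Lambda_{n_2}(s)\;\E\big[e^{tI_2^\infty}\big]\Lambda_{n_2}(t).
\]
Dominated convergence gives
\begin{equation}\label{limit}
\Cov(I_1,I_2)\to-\sigma_*^2,\qquad\mathcal R(s,t)\to\mathcal R_*(s,t)\quad(s,t>-1).
\end{equation}
We show next that no power allocation goes beyond these values.

\subsection{Covariance}\label{sec3.3}

Consider $f({\bf N})=\ln\det({\bf NN}^\dag)$ on $n_2\times l$ standard Gaussian matrices, and expand it in Hermite polynomials of the real and imaginary parts of the entries. Let $a_{\bf k}\ge0$ be the squared norm of the component that has degree $k_i$ in row $i$. By Eq.~\eqref{split} and Mehler's formula,
\begin{equation}\label{mehler}
\Cov(L_1,L_2\,|\,{\bf U})=\Cov\big(f({\bf N}'),f({\bf N}_2)\,|\,{\bf U}\big)=\sum_{{\bf k}\ne{\bf 0}}a_{\bf k}\prod_i\rho_i^{k_i},\qquad\sum_{{\bf k}\ne{\bf 0}}a_{\bf k}=\sigma_*^2 .
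\end{equation}
The function $f$ is even in each row, so only even $k_i$ occur. For such ${\bf k}\neq{\bf 0}$, with $|{\bf k}|=\sum_ik_i$,
\[
\prod_i\rho_i^{k_i}\le\min_{i:\,k_i>0}\rho_i^2\le\sum_i\frac{k_i}{|{\bf k}|}\,\rho_i^2 .
\]
Since $f$ is also symmetric in the rows, $\sum_{{\bf k}\ne{\bf 0}}a_{\bf k}k_i/|{\bf k}|=\sigma_*^2/n_2$ for each $i$. The conditional covariance is therefore at most $(\sigma_*^2/n_2)\sum_i\rho_i^2$.

For a lower bound, let $\chi_i$ be the squared norm of row $i$, a Gamma variable of shape $l$. The difference $f-\ln\chi_i$ is independent of $\chi_i$, so $\Cov(f,\chi_i)=\Cov(\ln\chi_i,\chi_i)=1$. The function $(\chi_i-l)/\sqrt l$ has unit norm and lies in the component ${\bf k}=2{\bf e}_i$. Hence $a_{2{\bf e}_i}\ge1/l$, and the conditional covariance is at least $\sum_i\rho_i^2/l$.

Finally, all $\rho_i$ vanish almost surely if and only if ${\bf T}_{12}={\bf 0}$ for every ${\bf U}$, that is, if and only if $\widetilde{\bf Q}$ is a multiple of $\one_l$. Together with Eqs.~\eqref{idcov}, \eqref{ln2} and~\eqref{limit}, these facts prove the following.

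\begin{theorem}\label{th2}
Under the assumptions of Theorem~\ref{th1}, let $\tau=\E\sum_i\rho_i^2$, and let $\sigma_*^2$ be given by Eq.~\eqref{sig}. Then
\begin{equation}
\frac{\tau}{l}\;\le\;-\Cov(I_1,I_2)\;\le\;\frac{\sigma_*^2\,\tau}{n_2}\;\le\;2\ln2\;\frac{\tau}{l}.
\end{equation}
In particular,
\begin{equation}
-\ln2<-\sigma_*^2<\Cov(I_1,I_2)\le0,
\end{equation}
with equality on the right exactly when $\widetilde{\bf Q}$ is a multiple of $\one_l$. The covariance tends to $-\sigma_*^2$ when exactly $n_2$ modes carry a common power that tends to infinity, and $\sigma_*^2\to\ln2$ when $l=2n_2\to\infty$.
\end{theorem}

\subsection{Bounds on the MGF}\label{sec3.4}

Let $s_\nu>n_\nu-l-1$. In the Appendix we verify that
\begin{equation}\label{gpi}
\E\big(e^{\sum_\nu s_\nu L_\nu}\,\big|\,{\bf U}\big)\ge\prod_\nu\Lambda_{n_\nu}(s_\nu)\qquad\text{if all }s_\nu\ge0\text{ or all }s_\nu\le0,
\end{equation}
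and that the inequality is reversed if $r=2$ and $s_1s_2\le0$.

For two receivers there is also a bound on the other side. Assume that $s+t>n_2-l-1$. Convexity gives $e^{\theta a+(1-\theta)b}\le\theta e^a+(1-\theta)e^b$ if $\theta(1-\theta)\ge0$, and the reverse if $\theta(1-\theta)\le0$. We take $a=(s+t)L'$, $b=(s+t)L_2$ and $\theta=s/(s+t)$, or use Jensen's inequality when $s+t=0$. With Eq.~\eqref{split} this yields
\begin{equation}\label{holder}
\E\big(e^{sL_1+tL_2}\,\big|\,{\bf U}\big)\le\frac{\Lambda_{n_1}(s)}{\Lambda_{n_2}(s)}\,\Lambda_{n_2}(s+t)\qquad\text{if }st\ge0,
\end{equation}
and the reverse if $st\le0$. We insert Eqs.~\eqref{gpi} and~\eqref{holder} in Eq.~\eqref{idmgf}, and recall Eq.~\eqref{limit}, to reach our last result.

\begin{theorem}\label{th3}
Let ${\bf Q}$ be positive semidefinite, and let $r\ge2$ receivers hold disjoint sets of modes, with arbitrary $\gamma_\nu>0$.

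(i) If the real numbers $s_\nu>n_\nu-l-1$ are all nonnegative or all nonpositive, then
\[
\E\big[e^{\sum_\nu s_\nu I_\nu}\big]\le\prod_\nu\E\big[e^{s_\nu I_\nu}\big].
\]

(ii) Let $r=2$, $n_1\ge n_2$, $s>n_1-l-1$ and $\min(t,s+t)>n_2-l-1$. Then
\[
\mathcal R_*(s,t)\le\mathcal R(s,t)\le1\quad\text{if }st\ge0,\qquad\quad1\le\mathcal R(s,t)\le\mathcal R_*(s,t)\quad\text{if }st\le0 .
\]
The value $1$ is attained at ${\bf Q}={\bf 0}$. For $s,t>-1$, the value $\mathcal R_*$ is approached by the allocation of Section~\ref{sec3.2}.
\end{theorem}

\section{Results and Discussion}\label{sec4}

We first turn Theorem~\ref{th1} into outage probabilities, assuming that $\widetilde{\bf Q}$ is not a multiple of $\one_l$. Take ${\bf T}$ diagonal, with the largest $q_j$ in the first block and the smallest in the second. Exchanging these two entries lowers $I_1$ and raises $I_2$. Thus $I_1$, $I_2$ and $I_1-I_2$ are nonconstant real-analytic functions of ${\bf U}$, and their laws have no atoms. Moreover, $0\le I_\nu\le\bar I_\nu=\ln\det(\one+\gamma_\nu{\bf Q})$.

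We follow Beaulieu's square-wave method~\cite{Beaulieu}. Put $\epsilon_0=1/2$, $\epsilon_k=1/(\imath\pi k)$ for odd $k$, and $\epsilon_k=0$ otherwise. The symmetric partial sums of $\sum_k\epsilon_ke^{\imath k\delta x}$ are uniformly bounded, and converge to the unit step for $0<|x|<\pi/\delta$. For $0<\delta<\pi/(\bar I_1+\bar I_2)$, $0\le R\le\bar I_1$ and $0\le R_\nu\le\bar I_\nu$, dominated convergence gives
\begin{align}
\mathrm{Prob}(I_1-I_2<R)&=\sum_{k\in\mathbb Z}\epsilon_k\,e^{\imath k\delta R}\,M(-\imath k\delta,\imath k\delta),\\
\mathrm{Prob}(I_1<R_1,\;I_2<R_2)&=\sum_{j,k\in\mathbb Z}\epsilon_j\epsilon_k\,e^{\imath\delta(jR_1+kR_2)}\,M(-\imath j\delta,-\imath k\delta).
\end{align}
The first is the secrecy outage probability of Gaussian signaling when receiver 2 is an eavesdropper. The second is the probability that two users are in outage together. The finite step $\delta$ causes no error.

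As an example, let $l=4$, $n_1=n_2=2$ and $\gamma_1=\gamma_2=1$. At $s=t=1$, with $a=1+x$ and $b=1+y$, Eq.~\eqref{beta} becomes
\[
K(x,y)=\tfrac1{30}(b^5-a^5)+\tfrac16(ab^4-a^4b)+\tfrac13(a^2b^3-a^3b^2).
\]
In terms of the elementary symmetric polynomials $e_k$ of $1+q_1,\dots,1+q_4$, Theorem~\ref{th1} gives
\[
M(1,1)=\frac{e_2^2+e_1e_3+8e_4}{60},\qquad M(1,0)=\frac{e_2}6,\qquad\mathcal R(1,1)=\frac35\Big(1+\frac{e_1e_3+8e_4}{e_2^2}\Big).
\]
For a single excited mode, $M(1,1)=1+q+q^2/5$. This agrees with the direct value $\E[(1+qX)(1+q(1-X))]$ for $X\sim\mathrm{Beta}(2,2)$. Newton's inequalities place $\mathcal R(1,1)$ between $\mathcal R_*(1,1)=3/5$ and $1$, as Theorem~\ref{th3} requires.

Theorems~\ref{th2} and~\ref{th3} measure the error made by treating the receivers as independent. For the total rate $\sum_\nu I_\nu$ that approximation is safe: it does not underestimate the variance, and its Chernoff bounds remain valid for exponents in the stated range. For the secrecy rate $I_1-I_2$ it is optimistic, since it underestimates the variance by $-2\Cov(I_1,I_2)$. This error need not vanish as the number of modes grows, but it is always less than $2\ln2$. The worst case is nearly reached in small fibers. For $l=12$ and $n_1=n_2=6$ we have $\sigma_*^2\approx0.6914$, while $\ln2\approx0.6931$.

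Theorem~\ref{th1} also has a statistical meaning. If $d=0$ and $\gamma_1=\gamma_2=1$, then $\det(\one+{\bf Q})\,e^{-I_1-I_2}$ equals $1/[\det{\bf\Sigma}_{11}\det({\bf\Sigma}^{-1})_{11}]$. This is Watson's efficiency of least squares, whose minimum over designs was found in~\cite{BW,Knott}. Equation~\eqref{main} with $s=t$ gives all its moments for a uniformly random complex design.

Our results have some limits. We have not proved that the joint outage probability itself is at most the product of the individual ones. The threshold on the exponents in Theorem~\ref{th3} comes from the finiteness of $\Lambda_n$, and we do not know whether part (i) needs it. We also have no closed form for three or more receivers.

\section{Conclusion}\label{sec5}

We have determined the joint law of the MIs of two receivers on disjoint output modes of a Jacobi channel, for an arbitrary transmission covariance matrix. The determinant known for one receiver becomes a Pfaffian. The two MIs are never positively correlated, and their covariance stays above $-\ln2$ at every size and power. Its infimum is approached by putting a large common power on exactly as many modes as the smaller receiver holds.

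\section*{Appendix: Proof of Equation~\eqref{gpi}}

Inequalities of this type for Wishart minors are studied in~\cite{GOR1,GOR2,Wang}, and the replacement of one sample at a time is used in~\cite{Zhao}. We claim no novelty here, and include a proof to cover the complex case and our range of exponents.

Given ${\bf U}$, the stacked columns ${\bf x}=({\bf x}_1,\dots,{\bf x}_r)$ of ${\bf N}_1,\dots,{\bf N}_r$ are independent centered complex Gaussian vectors. Their covariance matrix ${\bf C}$ is positive definite, with identity diagonal blocks. We replace the columns one at a time by columns with covariance $\one$. After the last replacement the $L_\nu$ are independent, and the expectation equals $\prod_\nu\Lambda_{n_\nu}(s_\nu)$.

In each step we condition on the other $l-1\ge n_\nu$ columns. Almost surely, $e^{L_\nu}$ is then a positive constant times $\phi_\nu=1+{\bf x}_\nu^\dag{\bf P}_\nu{\bf x}_\nu$, with ${\bf P}_\nu$ positive definite. It suffices to compare $\E\prod_\nu\phi_\nu^{s_\nu}$ with $\prod_\nu\E\phi_\nu^{s_\nu}$. Zero exponents may be omitted.

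\emph{All $s_\nu>0$.} Barthe and Cordero-Erausquin~\cite[Theorem~1 and the remark after it]{BCE} proved that $\E[f_1f_2]\ge\E f_1\,\E f_2$ under a centered complex Gaussian measure, whenever $f_1,f_2$ are continuous plurisubharmonic functions of polynomial growth and $f_1(e^{\imath\theta}{\bf x})=f_1({\bf x})$ for all real $\theta$. Each $\ln\phi_\nu$ is plurisubharmonic, so every product of positive powers of the $\phi_\nu$ has these properties. Induction on $r$ gives the claim.

\emph{All $s_\nu<0$.} The formula $\phi^{s}=\Gamma(-s)^{-1}\int_0^\infty\theta^{-s-1}e^{-\theta\phi}\,d\theta$ reduces the claim to exponentials. With ${\bf P}=\bigoplus_\nu\theta_\nu{\bf P}_\nu$, Fischer's determinant inequality gives
\[
\E\,e^{-{\bf x}^\dag{\bf Px}}=\det(\one+{\bf P}^{1/2}{\bf CP}^{1/2})^{-1}\ge\prod_\nu\det(\one+\theta_\nu{\bf P}_\nu)^{-1}=\prod_\nu\E\,e^{-\theta_\nu{\bf x}_\nu^\dag{\bf P}_\nu{\bf x}_\nu}.
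\]

\emph{Two exponents of opposite signs.} Say $s_1>0>s_2$; the order of $n_1$ and $n_2$ plays no role here. By the same integral formula, it is enough to show that $\E[\phi_1^{s_1}e^{-\theta\phi_2}]\le\E\phi_1^{s_1}\,\E e^{-\theta\phi_2}$. Weighting by $e^{-\theta\phi_2}$ and normalizing changes the covariance matrix to ${\bf C}'=[{\bf C}^{-1}+({\bf 0}\oplus\theta{\bf P}_2)]^{-1}\le{\bf C}$, so that ${\bf C}'_{11}\le\one$. Under the new measure, $\phi_1-1$ is a sum of independent unit exponential variables weighted by the eigenvalues of ${\bf P}_1^{1/2}{\bf C}'_{11}{\bf P}_1^{1/2}$. These do not exceed the corresponding eigenvalues of ${\bf P}_1$. Hence the expectation of $\phi_1^{s_1}$ does not increase, which proves the reversed inequality.

\begin{thebibliography}{99}
\bibitem{RFN} D.~J. Richardson, J.~M. Fini, and L.~E. Nelson, Space-division multiplexing in optical fibres, Nature Photonics 7, 354 (2013).
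\bibitem{WF} P.~J. Winzer and G.~J. Foschini, MIMO capacities and outage probabilities in spatially multiplexed optical transport systems, Opt. Express 19, 16680 (2011).
\bibitem{DFS} R. Dar, M. Feder, and M. Shtaif, The Jacobi MIMO channel, IEEE Trans. Inf. Theory 59, 2426 (2013).
\bibitem{KMV} A. Karadimitrakis, A.~L. Moustakas, and P. Vivo, Outage capacity for the optical MIMO channel, IEEE Trans. Inf. Theory 60, 4370 (2014).
\bibitem{ND} A. Nafkha and N. Demni, Closed-form expressions of ergodic capacity and MMSE achievable sum rate for MIMO Jacobi and Rayleigh fading channels, arXiv:1511.06074.
\bibitem{LK} A. Laha and S. Kumar, Optical MIMO communication with unequal power allocation to channels, arXiv:2211.13539.
\bibitem{GR} K.~I. Gross and D.~St.~P. Richards, Total positivity, spherical series, and hypergeometric functions of matrix argument, J. Approx. Theory 59, 224 (1989).
\bibitem{GTWS} K. Guan, A.~M. Tulino, P.~J. Winzer, and E. Soljanin, Secrecy capacities in space-division multiplexed fiber optic communication systems, IEEE Trans. Inf. Forensics Security 10, 1325 (2015).
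\bibitem{MSS} J.~A. Mingo, P. \'Sniady, and R. Speicher, Second order freeness and fluctuations of random matrices II. Unitary random matrices, Adv. Math. 209, 212 (2007).
\bibitem{ZS} X. Zhang and S. Song, Secrecy analysis for IRS-aided wiretap MIMO communications: Fundamental limits and system design, IEEE Trans. Inf. Theory 70 (2024).
\bibitem{MSSC} M.~R. McKay, P.~J. Smith, H.~A. Suraweera, and I.~B. Collings, On the mutual information distribution of OFDM-based spatial multiplexing: Exact variance and outage approximation, arXiv:0712.0042.
\bibitem{CM} Y. Chen and M.~R. McKay, Perturbed Hankel determinants: Applications to the information theory of MIMO wireless communications, arXiv:1007.0496.
\bibitem{PKF} G. Pivaro, S. Kumar, and G. Fraidenraich, On the exact distribution of mutual information of two-user MIMO MAC based on quotient distribution of Wishart matrices, arXiv:1601.03439.
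\bibitem{GOR1} C. Genest, F. Ouimet, and D. Richards, An explicit Wishart moment formula for the product of two disjoint principal minors, arXiv:2409.14512.
\bibitem{GOR2} C. Genest, F. Ouimet, and D. Richards, On the Gaussian product inequality conjecture for disjoint principal minors of Wishart random matrices, arXiv:2311.00202.
\bibitem{Wang} H. Wang, A subharmonicity principle with applications to product inequalities, arXiv:2611.40994.
\bibitem{Zhao} G. Zhao, Stochastic operator algebras: Intrinsic cumulant geometry, arXiv:2606.29292.
\bibitem{AN} G. Akemann and T. Nagao, Random matrix theory for the Hermitian Wilson Dirac operator and the chGUE-GUE transition, JHEP 10 (2011) 060.
\bibitem{Okada} S. Okada, Applications of minor summation formulas to rectangular-shaped representations of classical groups, J. Algebra 205, 337 (1998).
\bibitem{KR} A.~B.~J. Kuijlaars and P. Rom\'an, Spherical functions approach to sums of random Hermitian matrices, Int. Math. Res. Not. 2019, 1005.
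\bibitem{HC} Harish-Chandra, Differential operators on a semisimple Lie algebra, Amer. J. Math. 79, 87 (1957).
\bibitem{IZ} C. Itzykson and J.-B. Zuber, The planar approximation II, J. Math. Phys. 21, 411 (1980).
\bibitem{BF} E.~L. Basor and P.~J. Forrester, Formulas for the evaluation of Toeplitz determinants with rational generating functions, Math. Nachr. 170, 5 (1994).
\bibitem{dB} N.~G. de Bruijn, On some multiple integrals involving determinants, J. Indian Math. Soc. 19, 133 (1955).
\bibitem{Goodman} N.~R. Goodman, The distribution of the determinant of a complex Wishart distributed matrix, Ann. Math. Statist. 34, 178 (1963).
\bibitem{Beaulieu} N.~C. Beaulieu, An infinite series for the computation of the complementary probability distribution function of a sum of independent random variables and its application to the sum of Rayleigh random variables, IEEE Trans. Commun. 38, 1463 (1990).
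\bibitem{BW} P. Bloomfield and G.~S. Watson, The inefficiency of least squares, Biometrika 62, 121 (1975).
\bibitem{Knott} M. Knott, On the minimum efficiency of least squares, Biometrika 62, 129 (1975).
\bibitem{BCE} F. Barthe and D. Cordero-Erausquin, A Gaussian correlation inequality for plurisubharmonic functions, arXiv:2207.03847.
\end{thebibliography}

\end{document}
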